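# Newton-Raphson algorithms with imperfect line searches and no angle test

Claude

*Autonomous unpublished manuscript*

## Abstract

The Newton-Raphson algorithm is studied without any restriction on the angle between the search direction and the gradient. With Haberman's imperfect line search, it converges for every real-analytic strictly pseudoconcave function of two variables with a compact upper level set. If the Hessian is negative-definite near the maximizer, except possibly at that point, then the error in the function value after $t$ iterations is $O(t^{-\beta})$ for some $\beta>5$ that depends on the function. Concave polynomials show that the constant 5 is best possible. In three variables, the algorithm with perfect line searches can converge to a nonstationary point of a strictly concave polynomial from an open set of starting values.

*Keywords:* Newton-Raphson algorithm, strict pseudoconcavity, singular Hessian, Łojasiewicz inequality

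## Introduction

A real function $f$ on an open convex subset $O$ of $R^p$ is commonly maximized by an iteration

$$\mathbf y_{t+1}=\mathbf y_t+\alpha_t\mathbf s_t,\qquad \alpha_t>0. \tag{1}$$

For strictly pseudoconcave $f$ with a compact upper level set, Haberman (n.d.) proves convergence to the maximizer $\mathbf x$ when two tests are passed. For a fixed $\gamma_1>1$, the line search must satisfy

$$f(\mathbf y_{t+1})-f(\mathbf y_t)\ge\gamma_1\alpha_t|\mathbf s_t'\nabla f(\mathbf y_{t+1})|. \tag{2}$$

For a fixed $\gamma_2>0$, the direction must satisfy

$$\mathbf s_t'\nabla f(\mathbf y_t)\ge\gamma_2|\mathbf s_t||\nabla f(\mathbf y_t)|. \tag{3}$$

His convergence rates also require a nonsingular Hessian at $\mathbf x$. The Newton-Raphson direction and Equation 2 are invariant under affine changes of variables, but the angle test in Equation 3 is not. This paper determines how far the angle test and the nonsingularity assumption can be removed when $f$ is real-analytic.

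The assumptions are given in section Analytic Functions. In section The Algorithm, the angle test is shown to be unnecessary for convergence if $p=2$. In section Limiting Convergence Rates, $p=2$ and the Hessian is negative-definite near $\mathbf x$ but may be arbitrarily degenerate at $\mathbf x$. The error $f(\mathbf x)-f(\mathbf y_t)$ is then $O(t^{-\beta})$ for some $\beta>5$. Section Methods to Construct Examples shows that neither the constant 5 nor the dimension 2 can be increased. Both examples use concave polynomials, perfect line searches, and open sets of starting values.

Byrd et al. (2004) give conditions that exclude false convergence of Newton iterations. Mascarenhas (2007, 2008) constructs failures, and Jarre and Toint (2016) do so for minimization of twice continuously differentiable strictly convex functions. Dai (2013) gives a nonconvex polynomial on which the BFGS algorithm fails, and Mascarenhas (2014) discusses why analytic examples are difficult to construct. Absil et al. (2005) prove convergence for analytic functions under an angle condition. Linear convergence at singular solutions is known under restrictions on the singularity and the starting value (Griewank, 1985), and linear convergence without strong convexity is known under a stability condition on the Hessian (Karimireddy et al., 2018). None of these conditions is imposed here.

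## Analytic Functions

Let $f$ be real-analytic on $O$. As in Haberman (n.d.), assume that, for some real $a$, the set $A_0=\{f>a\}$ is nonempty and the set $\{f\ge a\}$ is compact. Assume strict pseudoconcavity (SPC): if $\mathbf y$ is in $A_0$, $\mathbf z\ne\mathbf y$, and $f(\mathbf z)\ge f(\mathbf y)$, then $(\mathbf z-\mathbf y)'\nabla f(\mathbf y)>0$. The maximizer $\mathbf x$ is then the only stationary point in $A_0$.

The notation $X\lesssim Y$ means that $X\le CY$ for a positive constant $C$, and $X\asymp Y$ means that $X\lesssim Y\lesssim X$. Four standard facts are used (Bierstone & Milman, 1988; Łojasiewicz, 1965). Let $\varphi$ be analytic near $\mathbf z$.

1. For some $\vartheta$ in $(0,1)$, $|\varphi(\mathbf y)-\varphi(\mathbf z)|^\vartheta\lesssim|\nabla\varphi(\mathbf y)|$ near $\mathbf z$. In particular, an analytic function has finitely many critical values on a compact set.
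2. If $\varphi$ has no zero in a punctured neighborhood of $\mathbf z$, then $|\varphi(\mathbf y)|\gtrsim|\mathbf y-\mathbf z|^K$ near $\mathbf z$ for some $K$.
3. Let a set be defined by finitely many equations and inequalities that are analytic near $\mathbf z$, or be a finite union of such sets. If the set accumulates at $\mathbf z$, then it contains an analytic arc issuing from $\mathbf z$, apart possibly from the endpoint.
4. If $p=2$ and $\varphi$ is not identically zero, then its zeros in a small punctured neighborhood of $\mathbf z$ form finitely many disjoint analytic arcs issuing from $\mathbf z$.

## The Algorithm

Let $\mathbf y_0$ be in $A_0$. If $-\nabla^2f(\mathbf y_t)$ is positive-definite, let

$$\mathbf s_t=[-\nabla^2f(\mathbf y_t)]^{-1}\nabla f(\mathbf y_t). \tag{4}$$

Otherwise, let $\mathbf s_t=\nabla f(\mathbf y_t)$. Any $\alpha_t>0$ is allowed for which $\mathbf y_{t+1}$ is in $O$ and Equation 2 holds. This is Haberman's Newton-Raphson algorithm with Equation 3 deleted. A line search is *perfect* if it maximizes $f$ on the line. A perfect search satisfies Equation 2 for every $\gamma_1$.

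It is convenient to minimize $F=f(\mathbf x)-f$. Let $\mathbf g=\nabla F$, $\mathbf H=\nabla^2F$, and $\kappa=(1-1/\gamma_1)/2$. Where $\mathbf g\ne\mathbf 0$, let $\mathbf N=\mathbf g/|\mathbf g|$, let $\mathbf e$ be the unit search direction, and let $c=-\mathbf e'\mathbf N>0$. A subscript $t$ denotes evaluation at $\mathbf y_t$. For $p=2$, write locally $\mathbf N=(\cos\psi,\sin\psi)'$ and $\mathbf T=(-\sin\psi,\cos\psi)'$, so that

$$\nabla\psi=\mathbf H\mathbf T/|\mathbf g|.$$

If $\mathbf H$ is positive-definite with norm at most $L$, then $\mathbf H\mathbf e=-\lambda\mathbf N$ for some $\lambda>0$. Because $\lambda^2=|\mathbf H\mathbf e|^2\le L\mathbf e'\mathbf H\mathbf e=L\lambda c$, it follows that $\lambda\le Lc$. One of $\pm\mathbf T$ is within $2c$ of $\mathbf e$. Therefore

$$\mathbf T'\mathbf H\mathbf e=0,\qquad \mathbf e'\mathbf H\mathbf e\le Lc^2,\qquad |\nabla\psi|\le3Lc/|\mathbf g|. \tag{5}$$

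The first relation is the familiar fact that the Newton direction preserves the direction of the gradient to first order (Branin, 1972). The next proof applies Fact 1 to the angle $\psi$ rather than to $f$.

**Theorem 1.** *If $p=2$ and the assumptions of section Analytic Functions hold, then $\mathbf y_t$ converges to $\mathbf x$.*

*Proof.* It suffices to show that the nondecreasing sequence $f(\mathbf y_t)$ tends to $f(\mathbf x)$. Suppose that it does not. The iterates then remain in a compact subset of $A_0$ on which $\mathbf g\neq\mathbf 0$.

As in Haberman's proof, $\ell_t=|\mathbf y_{t+1}-\mathbf y_t|$ tends to 0. Otherwise, Equation 2 gives distinct limit points $\mathbf z_0$ and $\mathbf z_1$ with $f(\mathbf z_0)=f(\mathbf z_1)$ and $(\mathbf z_0-\mathbf z_1)'\nabla f(\mathbf z_1)=0$, contrary to SPC.

Let $h(r)=F(\mathbf y_t+r\mathbf e_t)$, and let $h_i$ be its $i$th derivative. By SPC, $F$ cannot decrease along a tangent to a level curve, so that $\mathbf T'\mathbf H\mathbf T\ge0$. Resolution of $\mathbf e_t$ along $\mathbf N$ and $\mathbf T$ gives $h_2\ge-C|h_1|$ on $[0,\ell_t]$ for large $t$. Hence $-h_1(r)\le|h_1(0)|\exp(Cr)$, and Equation 2 yields

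$$|h_1(\ell_t)|\le\gamma_1^{-1}\exp(C\ell_t)|h_1(0)|.$$

Because $|\mathbf g_{t+1}|/|\mathbf g_t|\to1$, eventually $|\mathbf e_t'\mathbf N_{t+1}|\le(1-\kappa)c_t$. Thus

$$|\mathbf N_{t+1}-\mathbf N_t|\ge\kappa c_t>0. \tag{6}$$

The left side tends to 0. A gradient step has $c_t=1$, so all steps eventually use Equation 4. Equations 5 and 6 now give

$$|\nabla\psi(\mathbf y_t)|\lesssim|\mathbf N_{t+1}-\mathbf N_t|\to0.$$

Every limit point of the iterates is therefore a critical point of $\psi$. By Fact 1, $\mathbf N_t$ has finitely many limit points. Its increments tend to 0, so it converges.

Measure $\psi$ from this limit. Fact 1, applied on a finite cover of the limit points of the iterates, gives a $\vartheta<1$ such that

$$|\psi_t|^\vartheta\lesssim|\psi_{t+1}-\psi_t|$$

for large $t$. By Equation 6, $\psi_t$ is not eventually 0. Because it tends to 0, infinitely many $t$ satisfy $\psi_t\ne0$ and $|\psi_{t+1}|\le|\psi_t|$. For these $t$, $|\psi_t|^\vartheta\lesssim|\psi_t|$, which is impossible. $\square$

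## Limiting Convergence Rates

Throughout this section, the assumptions of Theorem 1 hold and $\mathbf H$ is positive-definite in a punctured neighborhood of $\mathbf x$. Take $\mathbf x=\mathbf 0$, and assume that no iterate equals $\mathbf 0$. By Theorem 1, only large $t$ and a small neighborhood of $\mathbf 0$ on which $F$ is convex need be considered.

### Rescaling

The following normal form is the planar case of one due to Schulz (1991). Let $q\ge2$ be the order of $F$ at $\mathbf 0$. The Taylor form of degree $q$ is convex and nonnegative, so its zeros form a proper subspace. Choose orthogonal coordinates $(u,z)$ so that this subspace lies in the $z$-axis. Let $n\ge q$ be the order of $F(0,z)$.

Convexity gives

$$0\le F(u,z)\le[F(2u,0)+F(0,2z)]/2\lesssim|u|^q+|z|^n.$$

Hence each Taylor monomial $u^iz^j$ of $F$ satisfies $i/q+j/n\ge1$. Let $Q$ be the sum of the terms for which equality holds, and let

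$$\boldsymbol\Lambda_\epsilon=\operatorname{diag}(\epsilon^{1/q},\epsilon^{1/n}),\qquad F_\epsilon(\mathbf Y)=F(\boldsymbol\Lambda_\epsilon\mathbf Y)/\epsilon.$$

As $\epsilon\to0$, $F_\epsilon$ converges to $Q$ with all derivatives on compact sets. The polynomial $Q$ is convex and has degree exactly $q$ on every line parallel to the $u$-axis.

In addition, $Q$ is positive except at $\mathbf 0$. Otherwise, it would vanish on a line through $\mathbf 0$ that is not an axis. If $n=q$, the choice of coordinates excludes this case. If $n>q$, the images of that line under the $\boldsymbol\Lambda_\epsilon$ would fill an open set of zeros. Consequently, for small $\epsilon$, the sets $\{F_\epsilon\le1\}$ lie in a fixed ball $|\mathbf Y|\le C_0$, and $|\nabla F_\epsilon|\asymp1$ on their boundaries.

At a point $\mathbf y\ne\mathbf 0$, always take $\epsilon=F(\mathbf y)$ and $\mathbf Y=\boldsymbol\Lambda_\epsilon^{-1}\mathbf y$. Define

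$$\chi=-\epsilon^{1/n-1}\mathbf g'\mathbf e.$$

Because $|\mathbf y|\lesssim\epsilon^{1/n}$ and $\mathbf g'\mathbf y\ge\epsilon$, the inequality $c\lesssim\chi$ holds.

Let $\mathbf U=(U_1,U_2)'$ be the unit vector along $\boldsymbol\Lambda_\epsilon^{-1}\mathbf e$. It is the Newton direction of $F_\epsilon$ at $\mathbf Y$. Let $h(r)=F_\epsilon(\mathbf Y+r\mathbf U)$ and $m=-h_1(0)$. Then $m=\chi\epsilon^{-1/n}|\boldsymbol\Lambda_\epsilon\mathbf U|$, so that

$$\chi\max(|U_2|,\epsilon^{1/q-1/n})\le m\le\chi. \tag{7}$$

For a step from $\mathbf y$, let $\ell$ be its rescaled length and let $\Gamma=1-h(\ell)$ be its relative gain. Convexity gives $\Gamma\le m\ell$. By Equation 2,

$$|h_1(\ell)|\le m/\gamma_1,\qquad 2\kappa m\le\int_0^\ell h_2\le2m. \tag{8}$$

Choose $r_1$ in $(0,\ell)$ so that $\int_0^{r_1}h_2=\kappa m$. Then $h(0)-h(r_1)\ge mr_1/2$, while $h(\ell)-h(r_1)\le\ell|h_1(\ell)|\le\Gamma$. Hence

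$$\Gamma\ge mr_1/4. \tag{9}$$

Equation 5, applied to $F_\epsilon$, gives $h_2(0)\lesssim m^2$. Thus $m\lesssim m^2r_1+r_1^2$. Because $m$ is bounded, $r_1\gtrsim m^{1/2}$, and

$$m^{3/2}\lesssim\Gamma\lesssim m. \tag{10}$$

Finally, $\ell\to0$ along any subsequence on which $\Gamma\to0$. Otherwise, by Equation 2, a limit of the functions $h$ would have $h(\ell)=h(0)$ and $h_1(\ell)=0$ for some $\ell>0$. The polynomial $Q$ would then be constant on a line.

Now define

$$\nu=\frac1{10n},\qquad\theta=\frac15-\nu,\qquad S=\{\mathbf y\ne\mathbf 0:\chi\le\epsilon^\nu\}.$$

### Steps Outside $S$

The constant 5 arises as follows. If the curvature along a step is negligible at both ends, then it behaves like a nonnegative polynomial with two double zeros. The slope is then at most of order $\ell^5$.

**Lemma 1.** *If $t$ is sufficiently large and $\mathbf y_t$ is not in $S$, then $\max(\Gamma_t,\Gamma_{t+1})\ge F(\mathbf y_t)^\theta$.*

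*Proof.* Suppose that the assertion fails along a subsequence, and omit the subscript $t$. Then $\ell\to0$, and Equation 10 gives $m\lesssim\epsilon^{2\theta/3}$. Because $\nu<2\theta/3$, Equation 7 implies that

$$U_2\to0,\qquad m\ge\epsilon^{1/q-9\nu}. \tag{11}$$

Along a further subsequence, $h$ therefore converges with all derivatives to a polynomial of degree exactly $q$. Let

$$M=\max_{0\le i\le q-2}\ell^i|h_{i+2}(0)|.$$

Then $M\gtrsim\ell^{q-2}$. By Taylor's theorem, along a further subsequence, $h_2(\ell r)/M$ converges locally uniformly to a nonzero polynomial $\pi(r)$ of degree at most $q-2$. This polynomial is nonnegative on the real line.

Equation 8 gives $m\asymp M\ell$. Since $\kappa m\lesssim Mr_1$, Equation 9 gives $\Gamma\gtrsim m\ell$. In addition, $h_2(0)\lesssim m^2=o(M)$. Thus $\pi(0)=0$ and $q\ge4$.

Suppose that $\pi(1)=0$. Then $\pi$ has degree at least 4, so that $q\ge6$. Its leading coefficient is nonzero, so that $M\lesssim\ell^4$. Hence $m\lesssim\ell^5$. By Equation 11,

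$$\Gamma\gtrsim m^{6/5}\ge\epsilon^{1/5-54\nu/5}.$$

This contradicts $\Gamma<\epsilon^\theta$.

Suppose instead that $\pi(1)>0$, so that $h_2(\ell)\gtrsim m/\ell$. The scalings at iterations $t$ and $t+1$ differ by factors that tend to 1. Use the scaling at iteration $t$. At the new point, $\mathbf U$ is within $O(m)$ of a unit tangent to the level curve, by Equation 8. The next Newton direction is within $O(m_{t+1})$ of such a tangent. Equation 5 therefore gives $h_2(\ell)\lesssim m^2+m_{t+1}^2$. It follows that $m_{t+1}^2\gtrsim m$, and

$$\Gamma_{t+1}\gtrsim m^{3/4}\ge\epsilon^{3/16-27\nu/4}.$$

This contradicts $\Gamma_{t+1}<\epsilon^\theta$. $\square$

### Steps Inside $S$

On $S$, the gradient has finitely many limiting directions, and each step turns the gradient away from the nearest one. The use of finitely many limits together with analytic arcs follows the treatment of asymptotic critical values in Kurdyka et al. (2000).

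**Lemma 2.** *If $t$ is sufficiently large and $\mathbf y_t,\ldots,\mathbf y_{t+j}$ are all in $S$, then $j\lesssim\log[1/F(\mathbf y_t)]$.*

*Proof.* For $\mathbf y$ in $S$ near $\mathbf 0$, $c\lesssim\epsilon^\nu$. Let $\sigma$ be the sign of $\mathbf e'\mathbf T$. Consider any vector $\mathbf v$ such that

$$\mathbf g'\mathbf v=\epsilon,\qquad|\boldsymbol\Lambda_\epsilon^{-1}\mathbf v|\le C_0. \tag{12}$$

One example is $\epsilon\mathbf y/(\mathbf g'\mathbf y)$. Any such vector has $|\mathbf v|\lesssim\epsilon^{1/n}$, $\mathbf v'\mathbf H\mathbf v\lesssim\epsilon$, and $\mathbf e'\mathbf H\mathbf v<0$.

Let $\mu=c|\mathbf g|/\epsilon=\chi\epsilon^{-1/n}$. The vector $\mathbf e+\mu\mathbf v$ is orthogonal to $\mathbf g$, and $\mu|\mathbf v|\lesssim\epsilon^\nu$. Hence $\mathbf e+\mu\mathbf v=\sigma\rho\mathbf T$, where $\rho=1+O(\epsilon^\nu)$. Inner products with $\mathbf H\mathbf T$ and $\mathbf H\mathbf v$ give

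$$\sigma\rho\mathbf T'\mathbf H\mathbf T=\mu\mathbf T'\mathbf H\mathbf v,\qquad \sigma\rho\mathbf T'\mathbf H\mathbf v<\mu\mathbf v'\mathbf H\mathbf v.$$

Consequently, for a constant $C_1$,

$$0<\sigma\mathbf v'\nabla\psi\le C_1c,\qquad 0<\mathbf T'\nabla\psi\lesssim\epsilon^{2\nu-1/n}. \tag{13}$$

The convex curve $F=\epsilon$ has length $O(\epsilon^{1/n})$. Thus $\psi$ varies by $O(\epsilon^{2\nu})$ on each of its arcs that lies in $S$. In particular, $S$ contains no entire small level curve.

After denominators and rational powers are cleared, $S$ is defined by one analytic inequality. By Fact 4, near $\mathbf 0$ it consists of finitely many analytic arcs and sectors bounded by these arcs. Along each arc, $F$ is strictly monotone and $\mathbf N$ has a limit. Each sector meets each small level curve in an arc. Hence $\mathbf N$ has only finitely many limits as $\mathbf y\to\mathbf 0$ in $S$. Let $\phi$ be the signed angle from the nearest limit to $\mathbf N$, so that $\phi\to0$.

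Near $\mathbf 0$ in $S$,

$$0<\sigma\sin\phi\le(2C_1/\nu)c. \tag{14}$$

To verify this claim, note that the points at which it fails are described by polynomial conditions on $F$, $\mathbf g$, and $\mathbf H$. If these points accumulate at $\mathbf 0$, Fact 3 gives an analytic arc of them. On that arc, $\sigma$ is constant, and $\mathbf Y$ and $\phi$ are bounded fractional power series in $\epsilon$. The vector $\mathbf v=\epsilon\,d\mathbf y/d\epsilon$ has

$$\boldsymbol\Lambda_\epsilon^{-1}\mathbf v=\operatorname{diag}(1/q,1/n)\mathbf Y+o(1),$$

so it eventually satisfies Equation 12. By Equation 13,

$$0<\sigma\epsilon\,d\phi/d\epsilon\le C_1c\lesssim\epsilon^\nu.$$

The leading term of $\sigma\phi$ therefore has a positive coefficient and an exponent at least $\nu$. Equation 14 then holds on the arc for small $\epsilon$, a contradiction.

Now let $\mathbf y_t$ and $\mathbf y_{t+1}$ be in $S$, with $t\to\infty$. Equations 7 and 10 give $\Gamma_t\to0$, so that $\ell_t\to0$. Thus

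$$(\mathbf g_{t+1}-\mathbf g_t)'\mathbf y_t=o(\epsilon),\qquad\mathbf g_t'\mathbf y_t\ge\epsilon.$$

By Equation 8, $|\mathbf g_{t+1}'\mathbf e_t|\le|\mathbf g_t'\mathbf e_t|/\gamma_1$. In addition, $|\mathbf g_t'\mathbf e_t||\mathbf y_t|\lesssim\chi\epsilon=o(\epsilon)$. The components of $\mathbf g_t$ and $\mathbf g_{t+1}$ orthogonal to $\mathbf e_t$ therefore have a ratio that tends to 1.

It follows that $\mathbf N_{t+1}-\mathbf N_t\to\mathbf 0$, so both vectors have the same nearest limit. Moreover, $\mathbf e_t'\mathbf N_t=-c_t$, and eventually $|\mathbf e_t'\mathbf N_{t+1}|\le(1-\kappa)c_t$. Between these two normals, the derivative of $\mathbf e_t'\mathbf N$ with respect to $\psi$ has sign $\sigma_t$ and magnitude at most 1. Hence $\sigma_t(\phi_{t+1}-\phi_t)\ge\kappa c_t$. By Equation 14, a constant $\kappa_1>0$ exists such that

$$|\phi_{t+1}|\ge|\phi_t|+\kappa c_t\ge(1+\kappa_1)|\phi_t|.$$

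The cosine $c$ is at least the ratio of the smaller to the larger eigenvalue of $\mathbf H$. Fact 2 therefore gives $c\gtrsim\det\mathbf H\gtrsim F^K$ for some $K$. For the run in the lemma, with $j\ge1$,

$$1\ge|\phi_{t+j}|\gtrsim(1+\kappa_1)^{j-1}F(\mathbf y_t)^K.$$

The bound on $j$ follows. $\square$

### The Rate

**Theorem 2.** *Under the assumptions of Theorem 1, let $-\nabla^2f$ be positive-definite in a punctured neighborhood of $\mathbf x$. Then a number $\beta>5$, dependent only on $f$, exists such that every sequence generated by the algorithm satisfies*

$$f(\mathbf x)-f(\mathbf y_t)=O(t^{-\beta}).$$

*Proof.* For small $\epsilon$, consider the iterations with $\epsilon/2<F(\mathbf y_t)\le\epsilon$. By Lemmas 1 and 2, for a constant $C$, each block of $C\log(1/\epsilon)$ such iterations contains a relative gain of at least $(\epsilon/2)^\theta$. Their number is therefore $O(\epsilon^{-\theta}\log(1/\epsilon))$. Summation over dyadic values of $\epsilon$ gives

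$$t\lesssim F(\mathbf y_t)^{-\theta}\log[1/F(\mathbf y_t)].$$

Any $\beta$ with $5<\beta<1/\theta$ may be used. $\square$

## Methods to Construct Examples

The examples use a symmetry to reduce the iteration to a single step, as in Mascarenhas (2007, 2014). Second derivatives along a curve are first adjusted so that the curve is invariant. Third derivatives are then adjusted so that it attracts nearby points. The second adjustment is an instance of pole placement in linear control.

### From Attracting Curves to Polynomials

Let $\mathbf R$ change the signs of the first $p-1$ coordinates of $R^p$, and let $z$ be the last coordinate. In this section, $F$ is analytic near $\mathbf 0$, $F(\mathbf R\mathbf y)=F(\mathbf y)$, and $\mathbf H$ is positive-definite in a punctured neighborhood of $\mathbf 0$.

A Newton step with a perfect search, followed by $\mathbf R$, takes $\mathbf y$ to the point $\mathbf y_+$ determined by

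$$\mathbf H(\mathbf y)(\mathbf R\mathbf y_+-\mathbf y)+\alpha\mathbf g(\mathbf y)=\mathbf 0,\qquad(\mathbf R\mathbf y_+-\mathbf y)'\mathbf g(\mathbf R\mathbf y_+)=0, \tag{15}$$

with $\mathbf R\mathbf y_+\ne\mathbf y$. At a solution with nonzero endpoints, the Jacobian with respect to $(\mathbf y_+,\alpha)$ is nonsingular. Indeed, the first equation confines a null variation of $\mathbf R\mathbf y_+$ to the search line, and the second derivative of $F$ along that line is positive at $\mathbf R\mathbf y_+$.

Let $(\boldsymbol\zeta,z)$ be analytic coordinates centered at $\mathbf 0$, and let $\mathcal C$ be the curve $\boldsymbol\zeta=\mathbf 0$.

**Lemma 3.** *Suppose that, for small $\tau>0$, Equation 15 takes $(\mathbf 0,\tau)$ to $(\mathbf 0,\tau_+)$, where $\tau_+=\tau-2\tau^{j+1}+O(\tau^{j+2})$ is analytic and $j\ge1$. Let $\mathbf J(\tau)=\partial\boldsymbol\zeta_+/\partial\boldsymbol\zeta$ at this point. Suppose that an invertible matrix $\mathbf B(\tau)$, meromorphic at 0, satisfies*

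$$|\mathbf B(\tau_+)\mathbf J(\tau)\mathbf B(\tau)^{-1}|\le1/2.$$

*Then, for any $K_0$, a polynomial $G$ exists with the following properties. It satisfies $G-F=O(|\mathbf y|^{K_0})$ at $\mathbf 0$, it tends to $\infty$ as $|\mathbf y|\to\infty$, and its Hessian is positive-definite at every $\mathbf y\ne\mathbf 0$. For $f=-G$, perfect searches, and all $\mathbf y_0$ in a nonempty open set,*

$$z_t\sim(2jt)^{-1/j},\qquad\boldsymbol\zeta(\mathbf R^t\mathbf y_t)=O(z_t^{K_0}).$$

*Proof.* Let $M$ be a large even integer. By Fact 2 applied to $\det\mathbf H$, the Taylor polynomial of $F$ of degree $M$ has a positive-definite Hessian on some punctured ball. Outside that ball, its Hessian is $O(|\mathbf y|^{M-2})$. Add $C|\mathbf y|^M$, with $C$ large, to obtain $G$. This polynomial is invariant under $\mathbf R$ and has the required global properties.

For a large integer $K$, take $M\ge2K$, and consider the open set

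$$0<z<\tau_0,\qquad|\mathbf B(z)\boldsymbol\zeta|<z^K. \tag{16}$$

At a point of this set with $z=\tau$, let $\mathbf v$ be the deviation of $(\boldsymbol\zeta_+,z_+,\alpha)$ from its value for $F$ at $(\mathbf 0,\tau)$. Along $\mathcal C$, both $\alpha$ and the inverse Jacobian of Equation 15 are meromorphic in $\tau$. Thus, for $|\mathbf v|\le\tau$, Equation 15 for $G$ can be written

$$\mathbf v=\mathbf L(\tau)\boldsymbol\zeta+O\{\tau^{-d}(|\boldsymbol\zeta|^2+|\mathbf v|^2+\tau^M)\},$$

with a right side continuous in $\mathbf v$. The first $p-1$ rows of $\mathbf L$ form $\mathbf J$. The exponent $d$ does not depend on $K$ or $M$. It may be chosen so that $\mathbf L$, $\mathbf B$, $\mathbf B^{-1}$, and the derivative of $\mathbf B$ have norms at most $\tau^{-d}$.

Let $K>6d+j+2$, and let $\tau_0$ be small. Brouwer's theorem on the ball $|\mathbf v|\le2\tau^{K-2d}$ gives a solution with $\mathbf v=\mathbf L\boldsymbol\zeta+O(\tau^{2K-5d})$. For this solution,

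$$z_+=\tau-2\tau^{j+1}+O(\tau^{j+2}),\qquad|\mathbf B(z_+)\boldsymbol\zeta_+|\le\tau^K/2+O(\tau^{2K-6d})<z_+^K.$$

The step is nonzero and $G$ is strictly convex, so this is the step taken by the algorithm. The set in Equation 16 is therefore invariant. Finally, $z_t\to0$ and $z_{t+1}^{-j}-z_t^{-j}\to2j$. The conclusions follow if also $K\ge K_0+d$. $\square$

Both examples use the following form of the Newton condition. At a point of $\mathcal C$, fix the tangent $\mathbf r$ to $\mathcal C$ with last element 1. For a direction $\mathbf d$, let

$$\lambda=\frac{\mathbf r'\mathbf H\mathbf d}{\mathbf r'\mathbf g},\qquad E_i=(\mathbf H\mathbf d-\lambda\mathbf g)_i,\quad1\le i\le p-1.$$

Then $\mathbf d$ is parallel to the Newton direction exactly when all $E_i$ vanish.

If a term that vanishes to second order on $\mathcal C$ is added to $F$, its Hessian annihilates $\mathbf r$, so that $\lambda$ is unchanged on $\mathcal C$. A term that vanishes to third order also leaves the first derivatives of $\lambda$ unchanged there.

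Below, subscripts $u$, $w$, and $z$ denote partial derivatives. The notation $X\doteq Y$ means that $X=Y[1+O(\tau)]$. All functions of $\tau$ that arise are meromorphic at 0, so a bounded one is analytic.

### Slow Convergence in Two Variables

**Theorem 3.** *For each even integer $b\ge8$, a polynomial $f$ on $R^2$ exists that tends to $-\infty$ at infinity, is maximized at $\mathbf x=\mathbf 0$, and has a negative-definite Hessian at every other point, with the following property. For perfect searches and all $\mathbf y_0$ in a nonempty open set,*

$$f(\mathbf x)-f(\mathbf y_t)\asymp t^{-5-12/(b-2)}.$$

*Proof.* Let $k=5b$, $D=u^2-z^{2b}$, and

$$P=(u^6-5u^4z^{2b}+15u^2z^{4b})/16.$$

Then $P_{uu}=15D^2/8$ and $P\gtrsim u^6$. Consider

$$F=\frac{z^{k+2}}{k+2}+(1+z^2)P+\frac{k+1}2u^2z^{k-2}+V,$$

where $V=\sum_{i=0}^3u^{2i}V_i(z)$ and each $V_i$ is analytic and $O(z^{7b-1-2ib})$. Call such a $V$ admissible.

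*Convexity.* Let $\Sigma_1=u^4+z^{4b}$ and $\Sigma_2=u^6+z^k$. Because $b>6$, both $u^4z^{2b-2}$ and $u^2z^{4b-2}$ are $o(\Sigma_2)$ at $\mathbf 0$. Differentiation gives

$$\begin{aligned}
F_{uu}&=\tfrac{15}8(1+z^2)D^2+(k+1)z^{k-2}+O(|z|^{b-1}\Sigma_1),\\
F_{zz}&=(k+1)z^k+2P+o(\Sigma_2)\gtrsim\Sigma_2,\\
F_{uz}^2&\lesssim\Sigma_1(u^2z^{4b-2}+u^2z^2\Sigma_1)=o(\Sigma_1\Sigma_2).
\end{aligned}$$

If $|u|/z^b$ is within a sufficiently small fixed distance of 1, then

$$F_{uu}F_{zz}\ge[k+1+o(1)]^2z^{2k-2},\qquad|F_{uz}|\le(k+1/2)|z|^{k-1},$$

because $P_{uz}=kz^{k-1}$ at $u=z^b$. Elsewhere, $F_{uu}\gtrsim\Sigma_1$. Thus $\mathbf H$ is positive-definite in a punctured neighborhood of $\mathbf 0$.

*Invariance.* Let $\zeta=u-z^b$. At $(u,z)=(\tau^b,\tau)$,

$$F_u\doteq\tau^k,\quad F_z\doteq\tau^{k+1},\quad F_{uu}\doteq(k+1)\tau^{k-2},\quad F_{uz}\doteq k\tau^{k-1},\quad F_{zz}\doteq(k+1)\tau^k.$$

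For $\mathbf d=(1,\eta)'$, a step $-\ell\mathbf d$ followed by $\mathbf R$ gives $u_+=\ell-u$ and $z_+=z-\ell\eta$. The search is perfect if $\eta$ equals $F_u/F_z$ at $(u_+,z_+)$. For a step from $\mathcal C$ to $\mathcal C$ with $\tau_+=\rho\tau$, this condition is an analytic equation of the form

$$1-\rho=\tau^{b-2}(1+\rho^b)\rho^{-1}[1+O(\tau)].$$

The implicit function theorem at $(\tau,\rho)=(0,1)$ gives a solution with

$$\ell\doteq2\tau^b,\qquad\eta\doteq\tau^{-1},\qquad\tau-\tau_+\doteq2\tau^{b-1}.$$

For this direction, $(\mathbf H\mathbf d)_1\doteq(2k+1)\tau^{k-2}$ and $\lambda\doteq(2k+1)\tau^{-2}$. Thus $E_1=O(\tau^{k-1})$.

Start with $V=0$, and let $\xi=D/(2z^b)$. On $\mathcal C$, $\xi$ vanishes and has the same differential as $\zeta$. Addition of $a_0(z)\xi^2/2$ leaves the gradient on $\mathcal C$ unchanged and adds $a_0(1-b\tau^{b-1}\eta)$ to $E_1$. An admissible correction with $a_0=O(\tau^{k-1})$ therefore makes $E_1=0$. The curve is now invariant.

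*Attraction.* Consider the variation $\delta u=1$, $\delta z=0$. To first order, a perfect search still ends on $\mathcal C$ if

$$\delta z_+=-\eta\,\delta\ell-\ell\,\delta\eta,\qquad\delta\ell-1=b\tau_+^{b-1}\delta z_+,\qquad\delta\eta=\eta_1\delta z_+,$$

where $\eta_1=O(\tau^{-2})$ is the derivative of $F_u/F_z$ along $\mathcal C$ at $\tau_+$. These equations have a unique solution, and it satisfies $\delta\eta=O(\tau^{-3})$. Because $\partial_\eta E_1\doteq-\tau^{k-1}$, the Newton direction has this variation if $\partial_uE_1$ takes a specified value that is $O(\tau^{k-4})$.

On $\mathcal C$,

$$F_{uuu}=O(\tau^{4b-1}),\qquad F_{uuz}=O(\tau^{k-3}),\qquad F_{uzz}=O(\tau^{k-2}).$$

Hence $\partial_u\lambda=O(\tau^{-4})$, and

$$\partial_uE_1=F_{uuu}+\eta F_{uuz}-\lambda F_{uu}-F_u\partial_u\lambda=O(\tau^{4b-1}).$$

Addition of $a_1(z)\xi^3/6$ preserves invariance and adds $a_1(1-b\tau^{b-1}\eta)$ to $\partial_uE_1$. It changes no other coefficient in the linearized equations for this variation. The specified value is reached with $a_1=O(\tau^{4b-1})$, an admissible correction. Then $\mathbf J=0$.

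Apply Lemma 3 with $j=b-2$, $\mathbf B=1$, and $K_0$ large. Along the resulting sequences, $G(\mathbf y_t)\sim z_t^{k+2}/(k+2)$. Because $(k+2)/(b-2)=5+12/(b-2)$, the result follows. $\square$

### False Convergence in Three Variables

In the plane, Theorem 1 prevents the iterates from oscillating toward a nonstationary point. A third variable allows the search lines to twist.

**Theorem 4.** *A polynomial $f$ on $R^3$ exists that tends to $-\infty$ at infinity, has a negative-definite Hessian at every point except $\mathbf 0$, and satisfies $\nabla f(\mathbf 0)\ne\mathbf 0$, with the following property. For perfect searches and all $\mathbf y_0$ in a nonempty open set, every step uses Equation 4 and $\mathbf y_t$ converges to $\mathbf 0$.*

*Proof.* Write $\mathbf y=(u,v,z)'$, and use the coordinates $(u,w,z)$, where $w=v-uz$. Let $D=u^2-z^2$. Define $P(u,z)$ by

$$P_{uu}=\tfrac{315}{128}D^4,\qquad P(0,z)=P_u(0,z)=0.$$

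Then $P$ is homogeneous of degree 10, and $P_u(z,z)=z^9$.

Let $[i]$ denote any analytic function of $(u,z)$ that vanishes to order at least $i$ at the origin. Consider

$$F=z+\tfrac12z^2+(\tfrac12+u^2)w^2+P+wP_{uz}+\tfrac12u^2z^{18}+2uz^{10}w+V+wW.$$

Call the corrections admissible if $V=[21]$ is even in $u$ and $W=[12]$ is odd in $u$. The function $F$ is then invariant under $\mathbf R$, and $\nabla F(\mathbf 0)=(0,0,1)'$.

*Convexity.* In the present coordinates, a straight line with initial velocity $\mathbf d$ is

$$(u+rd_1,\;w+rd_2-r^2d_1d_3,\;z+rd_3).$$

Thus the Euclidean Hessian, expressed in the coordinate frame, has $H_{13}=F_{uz}-F_w$. Its other elements are the ordinary second partial derivatives. In this frame, $\mathbf g=(F_u,F_w,F_z)'$, and

$$\begin{aligned}
H_{11}&=\tfrac{315}{128}D^4+z^{18}+2w^2+[19]+w(D^2[2]+[10]),\\
H_{12}&=2z^{10}+4uw+D^3[1]+[11],\\
H_{13}&=-w(1+[2])+[11],\\
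H_{22}&=1+2u^2,\qquad H_{23}=[7],\qquad H_{33}=1+[8]+w[6].
\end{aligned} \tag{17}$$

Let $\Sigma=D^4+z^{18}+w^2$, so that $\Sigma\gtrsim(u^2+z^2)^9+w^2$ near $\mathbf 0$. The lower 2 by 2 block of $\mathbf H$ tends to the identity. In addition,

$$H_{11}\ge\Sigma+w^2+o(\Sigma),\qquad H_{12}^2=o(\Sigma),\qquad H_{13}^2=w^2+o(\Sigma).$$

The Schur complement is at least $\Sigma[1+o(1)]$. Hence $\mathbf H$ is positive-definite in a punctured neighborhood of $\mathbf 0$.

*Invariance.* Let $\boldsymbol\zeta=(u-z,w)'$, so that $\mathbf r=(1,0,1)'$. At $(u,w,z)=(\tau,0,\tau)$,

$$F_u=\tau^9+O(\tau^{19}),\qquad F_w=O(\tau^8),\qquad F_z=1+\tau+O(\tau^9). \tag{18}$$

For $\mathbf d=(1,\omega,\eta)'$, the straight step with parameter $r=-\ell$, followed by $\mathbf R$, gives

$$u_+=\ell-u,\qquad w_+=-w+\ell\omega+\ell^2\eta,\qquad z_+=z-\ell\eta. \tag{19}$$

The search is perfect if

$$E_0=F_u+(\omega+2\ell\eta)F_w-\eta F_z=0,$$

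where the derivatives of $F$ are evaluated at $(u_+,w_+,z_+)$.

A step from $\mathcal C$ to $\mathcal C$ has $\ell=2\tau/(1+\eta)$ and $\omega=-\ell\eta$. With these substitutions, $E_0=-\eta$ at $\tau=0$. The implicit function theorem gives an analytic solution with

$$\eta=\frac{\tau^9}{1+\tau}+O(\tau^{18}),\qquad\Delta=\tau-\tau_+=\ell\eta=-\omega\doteq2\tau^{10}. \tag{20}$$

By Equation 17, $(\mathbf H\mathbf d)_1\doteq\tau^{18}$, $(\mathbf H\mathbf d)_2=O(\tau^{11})$, and $\lambda\doteq\tau^9$. Hence $E_1=O(\tau^{19})$ and $E_2=O(\tau^{11})$.

Start with $V=W=0$. Let $\xi_1=D/(2z)$ and $\xi_2=uw/z$. On $\mathcal C$, they vanish and have the same differentials as $u-z$ and $w$. Addition of

$$a_0(z)\xi_1^2/2+b_0(z)\xi_1\xi_2$$

leaves the gradient on $\mathcal C$ unchanged. It adds $a_0(1-\eta)+b_0\omega$ to $E_1$ and $b_0(1-\eta)$ to $E_2$. Both can be made zero with $a_0=O(\tau^{19})$ and $b_0=O(\tau^{11})$. This correction is admissible, and $\mathcal C$ is now invariant.

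*Linearization.* Hold $z=\tau$ fixed, and regard the $E_i$ as functions of $u$, $w$, $\omega$, $\eta$, and $\ell$. Equations 17 and 18 give

$$\partial_u\lambda=O(\tau^{10}),\qquad\partial_w\lambda=(1+\tau)^{-1}\partial_wH_{13}+O(\tau^9).$$

By Equation 20, $F_u\partial_w\lambda=\eta\,\partial_wH_{13}+O(\tau^{18})$. It follows that $\partial_wE_1$ and $\partial_uE_2$ both equal $F_{uuw}+4\tau\omega+O(\tau^{15})$. The full Jacobian is obtained from Equations 17 to 20:

| | $\partial_u$ | $\partial_w$ | $\partial_\omega$ | $\partial_\eta$ | $\partial_\ell$ |
|---|---|---|---|---|---|
| $E_1$ | $O(\tau^{18})$ | $O(\tau^{10})$ | $\doteq2\tau^{10}$ | $\doteq-\tau^9$ | $0$ |
| $E_2$ | $\partial_wE_1+O(\tau^{15})$ | $\doteq4\tau$ | $\doteq1$ | $O(\tau^7)$ | $0$ |
| $E_0$ | $O(\tau^{17})$ | $O(\tau^{10})$ | $O(\tau^8)$ | $\doteq-1$ | $\doteq2\tau^{18}$ |

The last entry is the Hessian form at the new point in the direction $(1,\Delta,-\eta)'$. The last three columns form a nonsingular matrix.

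Now add

$$a_1(z)\xi_1^3/6+b_1(z)\xi_1^2\xi_2/2.$$

This correction preserves invariance and is admissible if $a_1=O(\tau^{18})$ and $b_1=O(\tau^{10})$. It adds $a_1(1-\eta)+b_1\omega$ to $\partial_uE_1$, and it adds $b_1(1-\eta)$ to both $\partial_wE_1$ and $\partial_uE_2$. No other entry changes. The first two entries of the first row can therefore be prescribed as any analytic functions of the stated orders.

*Attraction.* Parametrize variations by

$$\delta(u-z)=X,\qquad\delta w=\Delta(X+16\tau^2Z), \tag{21}$$

with $X$ and $Z$ bounded and $\delta z=0$. Define a target variation $\delta\eta=\eta_u\delta u+\eta_w\delta w$ by

$$\partial_uE_0\,\delta u+\partial_wE_0\,\delta w+\partial_\eta E_0\,\delta\eta+\partial_\ell E_0\,(2X+Z)=0. \tag{22}$$

Then $\eta_u=O(\tau^{16})$, $\eta_w=O(\tau^6)$, and $\delta\eta=O(\tau^{17})$. The linearized Newton equations are satisfied with this target in four stages.

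1. The $w$-variation of $E_2$ gives $\omega_w\doteq-4\tau$.
2. The $w$-variation of $E_1$ then requires a specified value $\partial_wE_1\doteq8\tau^{11}$, which fixes $b_1$.
3. Now $\partial_uE_2\doteq8\tau^{11}$, so the $u$-variation of $E_2$ gives $\omega_u\doteq-8\tau^{11}$.
4. The $u$-variation of $E_1$ requires a specified value $\partial_uE_1=O(\tau^{21})$, which fixes $a_1$.

Both choices are admissible. They give $\delta\omega=-16\tau^{11}X+O(\tau^{12})$. Comparison of Equation 22 with the linearized equation $E_0=0$ yields $\delta\ell=2X+Z+O(\tau)$.

By Equation 19, $\delta z_+=O(\tau^9)$, and

$$\begin{aligned}
X_+&=\delta\ell-X+O(\tau^9)=X+Z+O(\tau),\\
\delta w_+&=-\delta w+\Delta\,\delta\ell+\ell\,\delta\omega+\ell^2\delta\eta\\
&=\Delta[X_+-16\tau^2(X+Z)]+O(\tau^{13}).
\end{aligned}$$

Because $\Delta(\tau_+)=\Delta(\tau)[1+O(\tau^9)]$, Equation 21 at $\tau_+$ gives $Z_+=-(X+Z)+O(\tau)$. In the coordinates $(X,Z)$, the matrix $\mathbf J$ thus tends to

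$$\begin{pmatrix}1&1\\-1&-1\end{pmatrix}.$$

This matrix is nilpotent, so a constant change of basis makes its norm less than $1/4$. Lemma 3 applies with $j=9$ and $K_0$ large. The resulting $f=-G$ has the required properties. $\square$

## Algorithm Selection

For analytic SPC problems in two variables, the angle test can be omitted without loss of convergence. Under the assumptions of Theorem 2, the error is $o(t^{-5})$ however degenerate the maximum is and however close $\gamma_1$ is to 1. Theorem 3 shows that no larger exponent is valid for the whole class, even with perfect searches.

In three variables, some safeguard is needed even for strictly concave polynomials. Subtraction of the squares of additional coordinates gives failure in every higher dimension, for starting values at which those coordinates are 0.

The example also shows what a very weak safeguard costs. In Theorem 4, $z_t\sim(18t)^{-1/9}$, and Equations 18 and 20 give $c_t\sim2z_t^9\sim1/(9t)$. For a fixed starting value in the open set, as $\gamma_2\to0$, Equation 3 therefore first intervenes after approximately $1/(9\gamma_2)$ iterations.

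The polynomials constructed here have high degree, and no attempt has been made to minimize it. Their behavior persists under small changes in the starting value. Persistence under general changes in their coefficients is not claimed.

## References

Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM Journal on Optimization*, *16*, 531–547.

Bierstone, E., & Milman, P. D. (1988). Semianalytic and subanalytic sets. *Publications Mathématiques de l'IHÉS*, *67*, 5–42.

Branin, F. H. (1972). Widely convergent method for finding multiple solutions of simultaneous nonlinear equations. *IBM Journal of Research and Development*, *16*, 504–522.

Byrd, R. H., Marazzi, M., & Nocedal, J. (2004). On the convergence of Newton iterations to non-stationary points. *Mathematical Programming*, *99*, 127–148.

Dai, Y.-H. (2013). A perfect example for the BFGS method. *Mathematical Programming*, *138*, 501–530.

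Griewank, A. (1985). On solving nonlinear equations with simple singularities or nearly singular solutions. *SIAM Review*, *27*, 537–563.

Haberman, S. J. (n.d.). *Maximization algorithms with imperfect line searches* [Manuscript]. Haberman Statistics.

Jarre, F., & Toint, P. L. (2016). Simple examples for the failure of Newton's method with line search for strictly convex minimization. *Mathematical Programming*, *158*, 23–34.

Karimireddy, S. P., Stich, S. U., & Jaggi, M. (2018). *Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients* (arXiv:1806.00413).

Kurdyka, K., Mostowski, T., & Parusiński, A. (2000). Proof of the gradient conjecture of R. Thom. *Annals of Mathematics*, *152*, 763–792.

Łojasiewicz, S. (1965). *Ensembles semi-analytiques* [Lecture notes]. Institut des Hautes Études Scientifiques.

Mascarenhas, W. F. (2007). On the divergence of line search methods. *Computational and Applied Mathematics*, *26*, 129–169.

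Mascarenhas, W. F. (2008). Newton's iterates can converge to non-stationary points. *Mathematical Programming*, *112*, 327–334.

Mascarenhas, W. F. (2014). The divergence of the BFGS and Gauss Newton methods. *Mathematical Programming*, *147*, 253–276.

Schulz, H. (1991). Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms. *Indiana University Mathematics Journal*, *40*, 1267–1275.
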